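\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\wave}{\mathcal{W}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Regularization Parameter Robustness for Photoacoustic
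Tomography with Flat Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study photoacoustic tomography in the unit square or cube with Dirichlet
walls, constant sound speed, \emph{piecewise flat} detectors and no support
constraint on the source. We ask whether the norm in which the regularized
problem is robustly preconditioned controls the $L^2$-norm of the image
uniformly in the regularization parameter $\alpha$. In two dimensions it never
does. For detectors with rational slopes the constant grows at least like
$\log(1/\alpha)$, and some detectors attain this order. In three dimensions
uniform control requires that the reflections in the walls and detectors
generate a dense subgroup of $O(3)$. For detectors obtained by folding rational
planes into the cube, and for long measurement times, this condition is also
sufficient. The inscribed regular tetrahedron is an example.
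\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper we examine how much a regularization parameter robust formulation
of Photoacoustic Tomography (PAT) can say about the reconstructed image. The
formulation is that of Beigl, Scherzer, Sogn and Zulehner \cite{BSSZ}, and the
domain is the one of their experiments, $\Omega=(0,1)^d$ with $d=2,3$. An
initial pressure $u\in H^1_0(\Omega)$ generates the wave
\begin{equation}\label{eq:pat}
\begin{aligned}
 y''-\Delta y&=0 &&\text{in }\Omega\times(0,T),\\
 y&=0&&\text{on }\partial\Omega\times(0,T),\\
 y(0)=u,\quad y'(0)&=0&&\text{in }\Omega,
\end{aligned}
\end{equation}
and a transparent detector $\Gamma$ records $Fu:=y|_{\Gamma\times(0,T)}$. Given
data $z$, one minimizes $\norm{Fu-z}^2+\alpha\norm{\nabla u}^2$ over all of
$H^1_0(\Omega)$. Sources on both sides of the detector are thus admitted.

The preconditioner of \cite{BSSZ} for the optimality system yields a condition
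number which is bounded independently of $\alpha$, and no observability
hypothesis is needed. The approach is generalized in \cite{BSZ}. However, the
underlying norm contains the image $u$ explicitly only through the term
$\alpha\norm{\nabla u}^2$. The natural improvement would be an estimate for the
image itself, on a region of interest $K\subset\Omega$, with a constant
independent of $\alpha$. This is possible exactly when the \emph{image constant}
\begin{equation}\label{eq:theta}
 \Theta(\alpha):=\sup_{0\ne u\in H^1_0(\Omega)}
 \frac{\norm{u}_{L^2(K)}}{\big(\norm{Fu}^2+\alpha\norm{\nabla u}^2\big)^{1/2}}
\end{equation}
stays bounded as $\alpha\to0$. For detectors made of finitely many flat pieces
we prove the following.
\begin{itemize}
\item For $d=2$ the improvement is impossible, for every such detector, every
$T$ and every $K$: $\Theta(\alpha)$ grows at least like a power of
$\log(1/\alpha)$. For rational slopes $\Theta(\alpha)\ge c\log(1/\alpha)$, and
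an explicit detector attains this order.
\item For $d=3$ the same lower bounds hold unless the linear reflections
associated with the walls and the detector generate a dense subgroup of $O(3)$.
For \emph{folded} detectors (Definition~\ref{de:folded}) and large $T$, density
is necessary and sufficient for $\Theta$ to be bounded, and it can be read off
from the normals. In particular, $\Theta$ is bounded for large $T$ if $\Gamma$
is the surface of the regular tetrahedron inscribed in $\Omega$.
\end{itemize}

Lipschitz stability of PAT is known for sources enclosed by the detector
\cite{SU}, while exterior sources may have invisible singularities \cite{KK}.
Negative results for waves observed or damped on an interior hypersurface are
given in \cite{JTZ,MZ}. Galkowski and L\'eautaud \cite{GL} prove observability
when every ray crosses the hypersurface transversally, but they measure the
normal derivative as well as the pressure. Our lower bounds hold however often
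the rays cross $\Gamma$, and our upper bounds use the pressure alone.
Uniform lower bounds for restrictions of high frequency toral eigenfunctions
are due to Bourgain and Rudnick \cite{BR} for \emph{curved} hypersurfaces in
dimensions two and three. Burq, Germain, Sorella and Zhu \cite{BGSZ} point out
that, by Diophantine approximation, such bounds fail on any single hyperplane.
Finite reflection groups are the obstruction to uniqueness for circular means
found by Agranovsky and Quinto \cite{AQ}. Our lower bound extends the last two
obstructions to infinite groups and makes them quantitative.

The difference between the two dimensions has the same origin as Hausdorff's
paradox \cite{Hau}: rotations of the plane commute, whereas rotations of space
can generate a free group. The lower bound uses almost invariant functions in
the sense of F{\o}lner \cite{Fol}, and the upper bound for $d=3$ uses a
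spectral gap of Kesten's type \cite{Kes}. The tetrahedron was suggested by the
theorem of \'Swierczkowski \cite{Swi} that chains of regular tetrahedra never
close up.

Section~\ref{sec:constant} relates $\Theta$ to the robust norm and to the best
possible reconstruction error. The lower bounds are proved in
Theorem~\ref{th:lower}. Section~\ref{sec:folded} identifies the information
recorded on one folded plane. From this we derive, in Section~\ref{sec:sharp},
the sharp planar example (Theorem~\ref{th:plane}) and the classification in
space (Theorem~\ref{th:space}).

\subsection*{Basic notation}
The following conventions are fixed throughout.
\begin{notation}[Sets and groups]\label{no:sets}
$K\subset\Omega$ is open and nonempty, and $0<T<\infty$. A \emph{flat detector}
is a finite union $\Gamma=\Gamma_1\cup\dots\cup\Gamma_M\subset\overline\Omega$
of segments ($d=2$) or plane polygons ($d=3$), and $\Gamma_T:=\Gamma\times(0,T)$.
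For $\nu\ne0$ let
\[
 r_\nu\xi:=\xi-2\frac{\xi\cdot\nu}{|\nu|^2}\nu,\qquad P_\nu:=\tfrac12(\mathrm{Id}+r_\nu).
\]
$D$ is the group of diagonal matrices with entries $\pm1$. The
\emph{reflection group} $G\subset O(d)$ of $\Gamma$ is generated by $D$ and the
$r_\nu$, where $\nu$ runs through the normals of the pieces $\Gamma_i$. The
detector is \emph{rational} if these normals can be chosen in $\Z^d$. The
positions of the pieces are arbitrary.
\end{notation}
Norms without subscript are $L^2$-norms, $\ell^2$-norms or spectral norms of
matrices. Functions may be complex valued, which does not change
\eqref{eq:theta}. The letters $c,C$ denote positive constants which may depend
on $\Gamma$, $K$ and $T$, but not on $\alpha$ or $u$.

\section{The image constant}\label{sec:constant}
We first recall the setting of \cite{BSSZ}. Let $\wave[y]=y''-\Delta y$, and let
$Y$ be the space of weak solutions of the Dirichlet problem with
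$\wave[y]\in L^2(\Omega\times(0,T))$, $y(0)\in H^1_0(\Omega)$ and
$y'(0)\in L^2(\Omega)$. The energy estimate and the trace theorem on each
$\Gamma_i$ give
\begin{equation}\label{eq:obs}
 \norm{y}_{L^2(\Gamma_T)}^2\le C_{\rm obs}^2
 \big(\norm{\wave[y]}^2+\norm{\nabla y(0)}^2+\norm{y'(0)}^2\big).
\end{equation}
The analysis in \cite{BSSZ} uses no other property of $\Gamma$, so it applies to
every flat detector. For an augmentation parameter $\rho>0$, the robust norm of
the state is
\[
 \norm{y}_{\alpha,\rho}^2:=\norm{y}^2_{L^2(\Gamma_T)}+\alpha\norm{\nabla y(0)}^2
 +\rho\big(\norm{\wave[y]}^2+\norm{y'(0)}^2\big).
\]

\begin{lemma}\label{le:meaning}
\begin{enumerate}
\item For all $\alpha,\rho>0$,
\[
 \Theta(\alpha)\le\sup_{0\neq y\in Y}\frac{\norm{y(0)}_{L^2(K)}}{\norm{y}_{\alpha,\rho}}
 \le\big(1+C_{\rm obs}^2/\rho\big)^{1/2}\,\Theta(\alpha).
\]
\item Let $\delta>0$, and consider all $u\in H^1_0(\Omega)$ and $z$ with
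$\norm{\nabla u}\le1$ and $\norm{Fu-z}\le\delta$. Every method of reconstructing
$u$ from $z$ has a worst case error in $L^2(K)$ of at least
$\delta\,\Theta(\delta^2)$. The regularized solution $u_\alpha$ with
$\alpha=\delta^2$ has an error of at most $\sqrt2\,\delta\,\Theta(\delta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality follows by restricting to solutions of \eqref{eq:pat}. For
the second, put $u=y(0)$ and apply \eqref{eq:obs} to the difference of $y$ and
the solution of \eqref{eq:pat}. This gives
$\norm{Fu-y}_{L^2(\Gamma_T)}\le C_{\rm obs}(\norm{\wave[y]}^2+\norm{y'(0)}^2)^{1/2}$,
and the triangle and Cauchy--Schwarz inequalities yield the claim.

If $\norm{Fu}^2+\delta^2\norm{\nabla u}^2=\delta^2$, then both $u$ and $-u$ are
compatible with $z=0$, which proves the lower bound in the second item. The
pair $(Fu_\alpha,\delta\nabla u_\alpha)$ is the orthogonal projection of $(z,0)$
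onto the space of all pairs $(Fv,\delta\nabla v)$. Its distance from
$(Fu,\delta\nabla u)$ is therefore at most that of $(z,0)$, which is at most
$\sqrt2\,\delta$.
\end{proof}

Poincar\'e's inequality gives $\Theta(\alpha)\le\alpha^{-1/2}$. For the detector
$\Gamma=\partial(\frac14,\frac34)^d$ used in \cite{BSSZ} this is the exact order
for every $T$, because $Fu=0$ for $u=\prod_l\sin(4\pi x_l)$. We now ask how much
can be gained from other detectors.

\section{Lower bounds}\label{sec:lower}
\subsection{The reflection group}
Let $\Gamma_i\subset H_i:=\set{x:\nu_i\cdot x=b_i}$, and write $r_i=r_{\nu_i}$,
$P_i=P_{\nu_i}$ and $a_i=b_i\nu_i/|\nu_i|^2$. Then
\begin{equation}\label{eq:mirror}
 r_ix=x-2a_i\qquad\text{for }x\in H_i.
\end{equation}
For $g\in G$ let $|g|$ be the least number of letters from
$\set{r_1,\dots,r_M}$ in a word for $g$ over the alphabet
$D\cup\set{r_1,\dots,r_M}$, and let $B_N:=\set{g:|g|\le N}$. This length is
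subadditive, and $|g^{-1}|=|g|=|\sigma g|$ for $\sigma\in D$.

\begin{lemma}\label{le:growth}
Let $d=2$, or let $d=3$ and $G$ not be dense in $O(3)$. Then $G$ has a subgroup
of finite index isomorphic to $\Z^m$ for some $m\ge0$, and
$cN^m\le\#B_N\le CN^m$ for $N\in\N$. Moreover, $B_{4N}$ is covered by at most
$C$ left translates of $B_{2N}$. The constants are independent of $N$.
\end{lemma}
\begin{proof}
The identity component of the closure $\overline G$ is trivial, a circle group,
or $SO(3)$. In the last case $\overline G=O(3)$, since $-\mathrm{Id}\in D$. Under
our hypothesis its intersection with $G$ is therefore abelian and of finite
index in $G$, hence finitely generated. This proves the first claim. The second
follows because $B_N$ lies between the usual word balls of radii $N$ and $2N+1$.
Finally, a maximal disjoint family of sets $g_lB_N$ with $g_l\in B_{4N}$ has at
most $\#B_{5N}/\#B_N\le C$ members, and the sets $g_lB_{2N}$ cover $B_{4N}$.
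\end{proof}
We call $m$ the \emph{rank} of the detector. For $d=2$ we have $m\le M$, since
$G\cap SO(2)$ is generated by $-\mathrm{Id}$ and the rotations
$r_i\operatorname{diag}(1,-1)$.

\begin{lemma}\label{le:matrices}
Let $g,g'\in O(d)$ and $\nu\ne0$. If $\det g\ne\det g'$, then $\norm{g-g'}=2$.
Otherwise $\norm{P_\nu(g-g')}=\norm{g-g'}$.
\end{lemma}
\begin{proof}
In the first case $g^{-1}g'$ has the eigenvalue $-1$. In the second it is a
rotation. As $d\le3$, the matrix $g-g'$ is then a multiple of a partial isometry
of rank two, whose range contains a unit vector orthogonal to $\nu$.
\end{proof}

\subsection{Almost invisible sources}
A wave which is odd with respect to every $H_i$ is invisible. In general no such
wave exists, but the slow growth of $G$ allows us to come close.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $\Gamma$ be a flat detector. If $d=3$, assume that $G$ is not dense in
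$O(3)$. Let $m$ be the rank. Then for every $T$ and $K$ there are $c,\gamma>0$
such that, for all sufficiently small $\alpha$,
\begin{align}
 \Theta(\alpha)&\ge c\,\alpha^{-\gamma}&&\text{if }m=0,\label{eq:low0}\\
 \Theta(\alpha)&\ge c\Big(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\Big)^{1/m}
 &&\text{if }m\ge1,\label{eq:low1}\\
 \Theta(\alpha)&\ge c\log(1/\alpha)&&\text{if $\Gamma$ is rational, for any }m.\label{eq:low2}
\end{align}
\end{theorem}
\begin{proof}
Fix an integer $N\ge2$, and put $B=B_{4N}$ and $J=\#B$. No constant below
depends on $N$.

\emph{1. A direction in general position.}
Consider the at most $(M+1)J^2$ matrices $A=g-g'$ and $A=P_i(g-g')$ with
$g,g'\in B$. Each has a unit singular vector $v$ with
$|A\omega|\ge\norm A|v\cdot\omega|$ for all $\omega$. Hence the unit vectors
with $|A\omega|<2\eta\norm A$ form a set of measure at most $C\eta$. For
$\eta=cJ^{-2}$ some unit vector $\omega$ avoids all these sets. A point
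$\xi_0\in\Z^d$ nearest to $\omega/\eta$ is at distance less than one from it,
and so
\begin{equation}\label{eq:generic}
 |A\xi_0|\ge\norm A\quad\text{for all these }A,\qquad 1\le|\xi_0|\le CJ^2.
\end{equation}
With a large integer constant $C_0$, to be fixed in step 4, set
\[
 S:=C_0N^2J^2\lceil|\xi_0|\rceil,\qquad \varepsilon:=\frac1{8NJS}.
\]
The numbers $J$, $|\xi_0|$, $S$ and $1/\varepsilon$ are at most $N^C$.

\emph{2. Diophantine approximation.}
We choose $s\in\N$ such that $\xi:=s\xi_0$ satisfies
\begin{equation}\label{eq:dirichlet}
 \dist(g\xi,\Z^d)\le\varepsilon,\qquad\dist(g\xi\cdot a_i,\Z)\le\varepsilon
 \qquad\text{for all }g\in B,\ 1\le i\le M.
\end{equation}
Dirichlet's theorem on simultaneous approximation provides such an
$s\le(C/\varepsilon)^{(d+M)J}$.

For rational $\Gamma$ a smaller $s$ is available. Let $q$ be a common
denominator of the entries of the $r_i$. Then $q^{4N}g\xi_0\in\Z^d$ for all
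$g\in B$. Thus \eqref{eq:dirichlet} holds for $s=q^{4N}s'$ as soon as
$\dist(s'a_i,\Z^d)\le\varepsilon/(q^{4N}|\xi_0|)$ for all $i$. Dirichlet's
theorem provides such an $s'\le(Cq^{4N}|\xi_0|/\varepsilon)^{dM}$. Altogether,
\begin{equation}\label{eq:size}
 \log(NJS|\xi|)\le
 \begin{cases}CN^m\log N&\text{in general},\\ CN&\text{for rational }\Gamma.\end{cases}
\end{equation}

\emph{3. The frequencies.}
For $g\in B$ let $n_g\in\Z^d$ be the point nearest to $g\xi$. Then
$n_{\sigma g}=\sigma n_g$ for $\sigma\in D$. Write $g\sim g'$ if $n_g=n_{g'}$.
Since $\varepsilon<\frac14$,
\begin{equation}\label{eq:equiv}
 g\sim g'\quad\Longleftrightarrow\quad|\xi-g^{-1}g'\xi|<\tfrac12 .
\end{equation}
By Lemma~\ref{le:matrices} and \eqref{eq:generic}, equivalent elements have the
same determinant. If $\det g=\det g'$ and $g\not\sim g'$, the same two facts give
\[
 |P_i(g-g')\xi|\ge s\norm{g-g'}\ge\frac{|(g-g')\xi|}{|\xi_0|}\ge\frac1{2|\xi_0|}.
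\]
Because $\varepsilon\le1/(8|\xi_0|)$, it follows in this case that
\begin{equation}\label{eq:separated}
 |P_i(n_g-n_{g'})|\ge\frac1{4|\xi_0|}.
\end{equation}

Let $f(g):=\max\set{0,1-|g|/(4N)}$ and
\[
 U^2:=\sum_{g,g'\in B,\ g\sim g'}f(g)f(g')\ge1 .
\]
For $E\subset B$ let $p(E)$ be the number of ordered pairs of equivalent
elements of $E$. By Lemma~\ref{le:growth} we can split $B$ into $L\le C$ sets
$E_l$, each contained in a left translate of $B_{2N}$. Condition
\eqref{eq:equiv} is invariant under left translation, so $p(E_l)\le p(B_{2N})$.
We apply the Cauchy--Schwarz inequality in each equivalence class and use
$f\ge\frac12$ on $B_{2N}$ to obtain
\begin{equation}\label{eq:pairs}
 p(B)\le L\sum_lp(E_l)\le L^2p(B_{2N})\le4L^2U^2 .
\end{equation}

\emph{4. The source.} Define
\[
 y(x,t):=\sum_{g\in B}\det(g)f(g)\cos(\pi S|n_g|t)\,e^{\I\pi Sn_g\cdot x},
 \qquad u:=y(0).
\]
In each space variable this wave is odd and $2$-periodic. It therefore vanishes
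on $\partial\Omega$ and solves \eqref{eq:pat}. Clearly
$\norm{\nabla u}\le CJS|\xi|$. Fix a cube $K_0\subset K$. For distinct
$n,n'\in\Z^d$ the integral of $e^{\I\pi S(n-n')\cdot x}$ over $K_0$ has modulus
at most $C/S$. Terms of $u$ with equal frequencies have equal signs. Hence, for
$C_0$ large enough,
\begin{equation}\label{eq:visible}
 \norm u^2_{L^2(K)}\ge|K_0|U^2-CJ^2/S\ge\tfrac12|K_0|U^2 .
\end{equation}

\emph{5. The data.} Fix $i$, and pair each $g$ of determinant one with $r_ig$.
If $f(g)$ or $f(r_ig)$ is nonzero, then both elements lie in $B$. For
$x\in\Gamma_i$, \eqref{eq:mirror} gives
$r_ig\xi\cdot x=g\xi\cdot x-2g\xi\cdot a_i$. By \eqref{eq:dirichlet}, the number
$(n_{r_ig}-n_g)\cdot x$ is thus within $C\varepsilon$ of an even integer. Also
$\big||n_g|-|\xi|\big|\le\varepsilon$. Consequently, on $\Gamma_i\times(0,T)$,
\[
 y(x,t)=\cos(\pi S|\xi|t)\sum_{g\in B,\ \det g=1}\big(f(g)-f(r_ig)\big)
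 e^{\I\pi Sn_g\cdot x}+O(JS\varepsilon).
\]
Here $|f(g)-f(r_ig)|\le1/(4N)$. We integrate the squared modulus of the sum over
a fixed $(d-1)$-dimensional cube in $H_i$ which contains $\Gamma_i$. Equivalent
pairs are estimated by \eqref{eq:pairs}, and the other pairs by
\eqref{eq:separated}. Summing over $i$ gives
\begin{equation}\label{eq:invisible}
 \norm{Fu}^2\le C\Big(\frac{U^2}{N^2}+\frac{J^2|\xi_0|}{S}+(JS\varepsilon)^2\Big)
 \le C\frac{U^2}{N^2}.
\end{equation}

\emph{6. Conclusion.} By \eqref{eq:visible} and \eqref{eq:invisible} we have
$\Theta(\alpha)\ge cN$ whenever $\sqrt\alpha\,NJS|\xi|\le1$. By \eqref{eq:size}
this holds if $\log(1/\alpha)\ge CN^m\log N$, and for rational $\Gamma$ also if
$\log(1/\alpha)\ge CN$. The largest admissible $N$ gives
\eqref{eq:low0}--\eqref{eq:low2}.
\end{proof}

\section{Folded detectors}\label{sec:folded}
For the upper bounds, let $Q\subset\Omega$ be an open square or cube with sides
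parallel to the axes. The case $Q=\Omega$ is allowed. We use only that the
solution $y$ of \eqref{eq:pat}, extended evenly in time, is a finite energy
solution of the wave equation in $Q\times(-T,T)$. After a translation and a
common scaling of $x$ and $t$ we may therefore use coordinates in which
$Q=(0,1)^d$.

\begin{definition}[Folded detector]\label{de:folded}
Let $\nu\in\Z^d$ have greatest common divisor one and let $b\in\R$, with
$b\notin\Z$ if $|\nu|=1$. Put
\[
 \Pi(\nu,b):=\set{x\in\R^d:\nu\cdot x\in b+2\Z},\qquad
 \Sigma(\nu,b):=\overline Q\cap\bigcup_{\sigma\in D}\sigma\Pi(\nu,b).
\]
A \emph{folded detector} in $Q$ is the union of $\partial Q$ and finitely many
sets $\Sigma(\nu_i,b_i)$.
\end{definition}
The set $\Sigma(\nu,b)$ arises by reflecting one hyperplane back into $Q$
whenever it reaches a face. A folded detector is flat and rational, and its
group is generated by $D$ and the $r_{\nu_i}$. If $Q=\Omega$, then $y=0$ on
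$\partial Q$ and this part of the detector can be omitted.

For a function $z$ on $Q$, let $\tilde z$ be its extension which is odd and
$2$-periodic in each variable. We write
\[
 \widetilde{u|_Q}(x)=\sum_{n\in\Z^d}\hat u(n)e^{\I\pi n\cdot x},
 \qquad\hat u(\xi):=0\quad\text{for }\xi\in\R^d\setminus\Z^d .
\]
We regard $\hat u$ as an element of $\ell^2(\R^d\setminus\set0)$, with the
counting measure. Then $\norm{\hat u}=\norm u_{L^2(Q)}$ and
$\hat u\circ\sigma=\det(\sigma)\hat u$ for $\sigma\in D$.

\subsection{Normal derivatives of free waves}
We need the following form of the classical hidden regularity estimate.
\begin{lemma}\label{le:hidden}
Let $q\in\N$, and let $E$ be a bounded measurable subset of a hyperplane
$\set{x_l=\mathrm{const}}$. For either sign and every finitely supported
$\gamma$ on $q^{-1}\Z^d\setminus\set0$,
\[
 \Big\|\sum_\xi\gamma(\xi)\frac{\xi_l}{|\xi|}e^{\I\pi(\xi\cdot x\pm|\xi|t)}
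 \Big\|_{L^2(E\times(-T,T))}\le C(q,E,T)\norm\gamma .
\]
\end{lemma}
\begin{proof}
By Parseval's identity in the remaining variables we may fix the other
components $\xi'$ of $\xi$. Majorizing the indicator function of $(-T,T)$ by a
Schwartz function bounds the time integral of the squared modulus by
\[
 C\sum_{k\ge0}\Big(\sum_{\xi_l:\ k\le|\xi|<k+1}|\gamma(\xi)|\frac{|\xi_l|}{|\xi|}\Big)^2 .
\]
The function $\phi(\tau)=(|\xi'|^2+\tau^2)^{1/2}$ is convex, so
$\xi_l/|\xi|\le q(\phi(\xi_l+1/q)-\phi(\xi_l))$ for $\xi_l\ge0$. By telescoping,
the sum of $|\xi_l|/|\xi|$ over $k\le|\xi|<k+1$ is at most $2(q+1)$. The same
then holds for the sum of the squares, and the Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\subsection{The data on one folded plane}
Fix $\nu$ and $b$ as in Definition~\ref{de:folded}, and let $a=b\nu/|\nu|^2$. For
$0<\theta\le1$ define
\[
 \beta_{\nu,b}(\xi):=e^{\I\pi\xi\cdot a}\hat u(\xi)+e^{-\I\pi\xi\cdot a}\hat u(r_\nu\xi),
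 \qquad
 V(\nu,\theta):=\set{\xi\ne0:|\xi\cdot\nu|\ge\theta|\xi|}.
\]
Both are invariant under $r_\nu$. The next lemma recovers $\beta_{\nu,b}$ on the
transversal frequencies $V(\nu,\theta)$. Its first step is a gap argument in the
manner of Ingham \cite{Ing}.

\begin{lemma}\label{le:edge}
Let $\Gamma\supset\partial Q\cup\Sigma(\nu,b)$. There are constants $C_\nu$,
depending only on $\nu$, and $C=C(\nu,b,\theta,T)$ such that, for all
$u\in H^1_0(\Omega)$,
\[
 \norm{\beta_{\nu,b}}_{\ell^2(V(\nu,\theta))}
 \le C\norm{Fu}+\frac{C_\nu}{(\theta T)^2}\norm{\beta_{\nu,b}}.
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_{\nu,b}$ and $q=|\nu|^2$. Let $\TT=\R^d/2\Z^d$, and let $\Pi$
be the image of $\Pi(\nu,b)$ in $\TT$. As the entries of $\nu$ have no common
divisor, $\Pi$ is the quotient of $H=\set{\nu\cdot x=b}$ by the lattice
$2\Z^d\cap\nu^\perp$. The functions $e^{\I\pi\eta\cdot x}$ on $H$, with
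$\eta\in P_\nu\Z^d$, descend to an orthogonal system on $\Pi$. Define
\[
 y_L(x,t):=\sum_{|n|\le L}\hat u(n)\cos(\pi|n|t)e^{\I\pi n\cdot x},
\]
and let $y_\infty$ be the $L^2$-limit as $L\to\infty$.

\emph{1. Separation of time frequencies.}
For $\eta\in P_\nu\Z^d$ and integers $j\ge0$ put
$\xi_{\eta j}=\eta+j\nu/q\in q^{-1}\Z^d$ and $\lambda_{\eta j}=\pi|\xi_{\eta j}|$.
Let $\beta_{\eta j}=\beta(\xi_{\eta j})$ for $j\ge1$, and
$\beta_{\eta0}=\frac12\beta(\eta)$. The support of $\beta$ consists of points
$\xi_{\eta j}$ and $r_\nu\xi_{\eta j}$, and on $H$ we have
\[
 y_L=\sum_{|\xi_{\eta k}|\le L}\beta_{\eta k}\cos(\lambda_{\eta k}t)e^{\I\pi\eta\cdot x}.
\]
Let $\xi_{\eta j}\in V(\nu,\theta)$, so that $j\ge1$ and
$|\xi_{\eta j}|\le j/\theta$. For every $k\ge0$ we have
$|\xi_{\eta k}|\le\max\set{1,k/j}|\xi_{\eta j}|\le(j+k)/\theta$. Therefore
\[
 |\lambda_{\eta j}-\lambda_{\eta k}|
 =\frac{\pi|j^2-k^2|}{q(|\xi_{\eta j}|+|\xi_{\eta k}|)}\ge\frac\theta q|j-k|,
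 \qquad\lambda_{\eta j}+\lambda_{\eta k}\ge\frac\theta q(j+k).
\]
Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=2$, and let $\chi_T(t)=\chi(t/T)/T$.
The decay of the Fourier transform of $\chi$ gives
\begin{equation}\label{eq:ingham}
 \Big|\int\chi_T(t)\cos(\lambda_{\eta k}t)e^{\I\lambda_{\eta j}t}\,dt-\delta_{jk}\Big|
 \le\frac{C_\nu}{(\theta T)^2(1+|j-k|)^2}.
\end{equation}
Let $\mathcal I$ be a finite set of pairs $(\eta,j)$ with
$\xi_{\eta j}\in V(\nu,\theta)$, and set
\[
 X^2:=\sum_{\mathcal I}|\beta_{\eta j}|^2,\qquad
 h(x,t):=\chi_T(t)\sum_{\mathcal I}\overline{\beta_{\eta j}}\,
 e^{-\I\pi\eta\cdot x+\I\lambda_{\eta j}t}\quad(x\in H).
\]
Orthogonality on $\Pi$, \eqref{eq:ingham} and Schur's test show that, for large $L$,
\begin{equation}\label{eq:main}
 \Big|\frac1{|\Pi|}\int_{-T}^T\int_\Pi y_Lh-X^2\Big|\le\frac{C_\nu}{(\theta T)^2}X\norm\beta .
\end{equation}
It remains to bound the integral in terms of the data of $y$.

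\emph{2. Comparison of $y$ and $y_\infty$.}
Let $|t_0|<T$ and let $\psi$ be a finite sine sum on $Q$. Let $\phi$ solve the
wave equation in $Q$ with zero boundary values, $\phi(t_0)=0$ and
$\phi'(t_0)=\psi$. Since $y$ and $y_\infty$ have the same initial data in $Q$,
Green's formula gives
\[
 \int_Q(y-y_\infty)(t_0)\,\psi=\int_0^{t_0}\int_{\partial Q}y\,\partial_n\phi .
\]
By Lemma~\ref{le:hidden}, $\norm{\partial_n\phi}\le C\norm\psi$. Hence
\begin{equation}\label{eq:compare}
 \norm{y-y_\infty}_{L^2(Q\times(-T,T))}\le C\norm{Fu}.
\end{equation}

\emph{3. A test function.}
Let $x_\nu=(\nu\cdot x-b)/|\nu|$, $\kappa_j=\pi j/|\nu|$, and
\[
 w(x,t):=\sum_{\mathcal I}\overline{\beta_{\eta j}}\,\frac{\sin(\kappa_jx_\nu)}{\kappa_j}\,
 e^{-\I\pi\eta\cdot x+\I\lambda_{\eta j}t}.
\]
Then $\wave[w]=0$ and $w=0$ on $H$. The function $w$ is a sum of plane waves with
the distinct frequencies $-\eta\pm j\nu/q\in q^{-1}\Z^d$, and
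$\lambda_{\eta j}/\kappa_j\le|\nu|/\theta$. By Parseval's identity, $w(t)$,
$w'(t)$ and $\nabla w(t)$ have norm at most $CX$ on any fixed bounded set. On a
bounded part of a hyperplane $\set{x_l=\mathrm{const}}$, times $(-T,T)$, the same
bound holds for $w$ by the trace theorem and for $\partial_lw$ by
Lemma~\ref{le:hidden}.

Choose a smooth function $\zeta$ which is one near $0$ and vanishes on
$[1/|\nu|,\infty)$. On the slab $0\le x_\nu<2/|\nu|$ put
$v=\chi_T(t)\zeta(x_\nu)w$. This function is invariant under
$2\Z^d\cap\nu^\perp$, and so it defines a function on $\TT\times(-T,T)$. It is
Lipschitz and piecewise smooth, and its normal derivative jumps by $h$ across
$\Pi$. Thus
\[
 \wave[v]=R-h\,\delta_\Pi,
\]
where $R$ is a combination of $w$, $w'$ and $\nabla w$ with bounded
coefficients. The antisymmetrization
$v^*(x,t)=\sum_{\sigma\in D}\det(\sigma)v(\sigma x,t)$ belongs to
$H^1_0(Q\times(-T,T))$. By the preceding bounds,
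\begin{equation}\label{eq:testbounds}
 \norm h+\norm R+\norm{\partial_nv^*}_{L^2(\partial Q\times(-T,T))}\le CX .
\end{equation}

\emph{4. Conclusion.}
Let $z$ be any finite energy solution of the wave equation in $Q\times(-T,T)$.
We test the equation with $v^*$ and integrate by parts in the polyhedra into
which $\Sigma(\nu,b)$ divides $Q$. By Definition~\ref{de:folded}, no face of $Q$
lies in a set $\sigma\Pi(\nu,b)$. After unfolding to $\TT$ we obtain
\[
 \int_{-T}^T\int_\Pi\tilde zh=\int_{-T}^T\int_\TT\tilde zR
 +\int_{-T}^T\int_{\partial Q}z\,\partial_nv^* .
\]
We apply this to $z=y_L$, which vanishes on $\partial Q$, and to $z=y$.
Subtraction gives
\[
 \lim_{L\to\infty}\int_{-T}^T\int_\Pi y_Lh
 =\int_{-T}^T\Big(\int_\Pi\tilde yh-\int_{\partial Q}y\,\partial_nv^*
 +\int_\TT(y_\infty-\tilde y)R\Big).
\]
By \eqref{eq:compare} and \eqref{eq:testbounds}, the modulus of the right-hand
side is at most $CX\norm{Fu}$. Together with \eqref{eq:main} this shows
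$X\le C\norm{Fu}+C_\nu(\theta T)^{-2}\norm\beta$. The assertion follows, since
$\norm\beta^2_{\ell^2(V(\nu,\theta))}=2\sup_{\mathcal I}X^2$.
\end{proof}

\section{Sharpness of the lower bounds}\label{sec:sharp}
\subsection{The logarithm in two dimensions}
The set $\Sigma((2,1),0)\cup\Sigma((1,-2),0)$ consists of four segments. They
form the two polygonal paths through
\begin{equation}\label{eq:paths}
 (0,0),\ (\tfrac12,1),\ (1,0)\qquad\text{and}\qquad(0,0),\ (1,\tfrac12),\ (0,1).
\end{equation}

\begin{theorem}[Sharp order in the plane]\label{th:plane}
Let $d=2$ and $K\subset Q$, and let $\Gamma$ consist of $\partial Q$ and the
paths \eqref{eq:paths}. There is $T_0$ such that, for $T\ge T_0$ and all
sufficiently small $\alpha$,
\[
 c\log(1/\alpha)\le\Theta(\alpha)\le C\log(1/\alpha).
\]
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:low2}. The normals $\nu_1=(2,1)$ and $\nu_2=(1,-2)$
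are orthogonal, so $r_{\nu_2}=-r_{\nu_1}$. As $\hat u$ is even for $d=2$, we have
$\beta_{\nu_1,0}=\beta_{\nu_2,0}=:\beta$. The sets $V(\nu_1,1)$ and $V(\nu_2,1)$
cover $\R^2\setminus\set0$. For large $T$, Lemma~\ref{le:edge} therefore gives
$\norm\beta\le C\norm{Fu}$.

Let $\sigma=\operatorname{diag}(1,-1)$ and $g=r_{\nu_1}\sigma$. Then
$\beta\circ\sigma=\hat u\circ g-\hat u$, and hence
\[
 \norm{\hat u\circ g^k-\hat u}\le Ck\norm{Fu}\qquad\text{for all }k\in\N.
\]
In complex notation, $g$ is multiplication by $-(2+\I)/(2-\I)$. The Gaussian
primes $2\pm\I$ are coprime. If $n\ne0$ and $g^kn$ are both Gaussian integers,
then $(2-\I)^k$ divides $n$, and $|n|\ge5^{k/2}$. So $\hat u(g^kn)=0$ for all
$n\in\Z^2$ with $|n|<5^{k/2}$, and these coefficients $\hat u(n)$ have
$\ell^2$-norm at most $Ck\norm{Fu}$. For the remaining coefficients we use that
the odd periodic extension is bounded from $H^1(Q)$ to $H^{1/4}(\R^2/2\Z^2)$.
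This yields
\begin{equation}\label{eq:planar}
 \norm u_{L^2(Q)}\le Ck\norm{Fu}+C5^{-k/8}\norm{\nabla u}_{L^2(\Omega)} .
\end{equation}
It remains to take the least $k$ with $5^{-k/8}\le\sqrt\alpha$.
\end{proof}

\subsection{Uniform bounds in three dimensions}
By Lemma~\ref{le:edge}, small data force $|\hat u|$ to be almost invariant under
each reflection, except at frequencies nearly parallel to its mirror. For dense
$G$ even this restricted invariance is impossible.

\begin{lemma}\label{le:gap}
Assume that $D$ and $r_i=r_{\nu_i}$, with $\nu_1,\dots,\nu_M\in\Z^3\setminus\set0$,
generate a dense subgroup $G$ of $O(3)$. Then there is $\theta\in(0,1]$ such that
\[
 \theta\norm f\le\sum_{i=1}^M\norm{f\circ r_i-f}_{\ell^2(V(\nu_i,\theta))}
\]
for all nonnegative, $D$-invariant $f\in\ell^2(\R^3\setminus\set0)$.
\end{lemma}
\begin{proof}
\emph{1. All frequencies.}
By the Tits alternative \cite{Tit}, a finitely generated linear group has either
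a solvable subgroup of finite index or a free subgroup of rank two. A subgroup
of finite index in $G\cap SO(3)$ is dense in $SO(3)$, and so it is not solvable.
Hence $G$ contains two rotations $g_1,g_2$ which generate a free group of rank
two.

Join each $\xi\ne0$ by edges to $g_1\xi$ and $g_2\xi$. Every vertex has degree
four. The fundamental group of the component of $\xi$ is the stabilizer of $\xi$
in the free group. It consists of rotations about one axis, so it is abelian
and therefore cyclic. Thus each component contains at most one cycle. A finite
set $A$ of vertices consequently spans at most $\#A$ edges, and at least $2\#A$
edges leave it. We apply this to the sets $\set{f^2>\tau}$ and integrate over
$\tau>0$. This gives
$2\norm f^2\le\sum_{l=1,2}\sum_\xi|f(g_l\xi)^2-f(\xi)^2|$, and by the
Cauchy--Schwarz inequality
\begin{equation}\label{eq:kesten}
 \norm f\le\norm{f\circ g_1-f}+\norm{f\circ g_2-f}.
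\end{equation}

\emph{2. Transversal frequencies suffice.}
Suppose that the assertion fails. Then there are admissible $f_k$ of norm one with
\[
 \norm{f_k\circ r_i-f_k}_{\ell^2(V_{ik})}<1/k,\qquad V_{ik}:=V(\nu_i,1/k),
\]
for all $i$. Along a subsequence, the probability measures
$\mu_k=\sum_\xi f_k(\xi)^2\delta_{\xi/|\xi|}$ converge weakly to a probability
measure $\mu$ on the unit sphere. Let $\phi$ be continuous on
$\R^3\setminus\set0$ and positively homogeneous of degree zero. Since $V_{ik}$
is invariant under $r_i$,
\[
 \int(\phi\circ r_i-\phi)\,d\mu_k
 =\sum_{\xi\in V_{ik}}\phi(\xi)\big(f_k(r_i\xi)^2-f_k(\xi)^2\big)
 +\sum_{\xi\notin V_{ik}}\big(\phi(r_i\xi)-\phi(\xi)\big)f_k(\xi)^2 .
\]
The first sum has modulus at most $2\max|\phi|/k$. The second tends to zero by
uniform continuity, because $|r_i\xi-\xi|\le2|\xi|/k$ outside $V_{ik}$. So $\mu$
is invariant under every $r_i$, and it is also invariant under $D$. By density
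it is the uniform measure.

In particular, $\mu$ gives no mass to the great circles orthogonal to the
$\nu_i$. Weak convergence, applied to closed neighborhoods of these circles,
shows that $\sum_{\xi\notin V_{ik}}f_k(\xi)^2\to0$. Therefore
$\norm{f_k\circ r_i-f_k}\to0$ for each $i$, and then
$\norm{f_k\circ g-f_k}\to0$ for each $g\in G$. This contradicts
\eqref{eq:kesten}.
\end{proof}

\begin{theorem}[Classification in space]\label{th:space}
Let $d=3$, let $\Gamma=\partial Q\cup\bigcup_{i=1}^M\Sigma(\nu_i,b_i)$ be a
folded detector, and let $K\subset Q$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Theta$ is bounded for some $T$.
\item[(b)] $G$ is dense in $O(3)$.
\item[(c)] There are $T_0$ and $C$ such that $\norm u_{L^2(Q)}\le C\norm{Fu}$
for all $T\ge T_0$ and $u\in H^1_0(\Omega)$.
\end{enumerate}
They fail in exactly two cases: when every $\nu_i$ has the form $\pm e_l$ or
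$\pm e_k\pm e_l$, and when there is a coordinate axis to which every $\nu_i$ is
parallel or orthogonal.
\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{th:lower}. Assume
(b), and take $\theta$ from Lemma~\ref{le:gap}. The function $f=|\hat u|$ is
$D$-invariant. It satisfies $|f\circ r_{\nu_i}-f|\le|\beta_{\nu_i,b_i}|$, and
$\norm{\beta_{\nu_i,b_i}}\le2\norm{\hat u}$. Lemmas~\ref{le:gap} and
\ref{le:edge} give
\[
 \theta\norm{\hat u}\le C\norm{Fu}+\frac{2}{(\theta T)^2}\sum_{i=1}^MC_{\nu_i}\norm{\hat u}.
\]
For $T=T_0$ large the last term is absorbed on the left. Since $\norm{Fu}$
increases with $T$, (c) follows.

In the two listed cases, $G$ consists of signed permutation matrices or
preserves a line, so it is not dense. Conversely, let $G$ not be dense. If the
identity component of $\overline G$ is a circle group, then $G$ preserves its
axis. A reflection preserves a line only if its normal is parallel or orthogonal
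to it. Applied to $e_1,e_2,e_3$, this shows that the line is a coordinate axis,
and we are in the second case.

Otherwise $G$ is finite. Let $\nu$ be one of the normals. The trace of
$r_\nu r_{e_l}$ equals $4(\nu\cdot e_l)^2/|\nu|^2-1$. It is rational and a sum of
roots of unity, hence an integer. The numbers $4(\nu\cdot e_l)^2/|\nu|^2$ thus
form a permutation of $(4,0,0)$, $(2,2,0)$, $(3,1,0)$ or $(2,1,1)$. The last two
are impossible, as $3$ and $2$ are not squares of rationals. This is the first
case.
\end{proof}

One folded plane therefore suffices if all three entries of its normal are
nonzero. The set $\Sigma((1,1,1),1)$ is the surface of the regular tetrahedron
with vertices $e_1$, $e_2$, $e_3$ and $(1,1,1)$. With $Q=\Omega$ we obtain:

\begin{corollary}\label{co:tetra}
Let $\Gamma$ be the surface of this tetrahedron in $\Omega=(0,1)^3$, and let $T$
be sufficiently large. Then, for all $\alpha\ge0$, $\rho>0$ and $y\in Y$,
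\[
 \norm{y(0)}_{L^2(\Omega)}\le C(1+1/\rho)^{1/2}\norm y_{\alpha,\rho},
\]
with $C$ independent of $\alpha$ and $\rho$. In particular, all Dirichlet
eigenfunctions $\phi$ of the cube satisfy
$\norm\phi_{L^2(\Omega)}\le C\norm\phi_{L^2(\Gamma)}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:space} with Lemma~\ref{le:meaning}, and let
$\alpha\to0$ for the case $\alpha=0$. For the last claim take $u=\phi$ in
\eqref{eq:pat}.
\end{proof}

A long measurement time can be traded for a larger detector.
\begin{corollary}\label{co:short}
Let $K=Q\subset\Omega$ be a square or cube with sides parallel to the axes, and
let $T>0$ be arbitrary. There is a rational flat detector
$\Gamma\subset\overline Q$ for which $\Theta(\alpha)$ is of exact order
$\log(1/\alpha)$ as $\alpha\to0$ if $d=2$, and bounded if $d=3$.
\end{corollary}
\begin{proof}
By scaling, the time $T_0$ in Theorems~\ref{th:plane} and \ref{th:space} is
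proportional to the side length. Divide $Q$ into sufficiently small congruent
cells. Let $\Gamma$ consist of their boundaries and, in each cell, a copy of the
paths \eqref{eq:paths} or of the surface of the tetrahedron. Now sum
\eqref{eq:planar}, respectively Theorem~\ref{th:space}(c), over the cells. The
lower bound for $d=2$ is \eqref{eq:low2}.
\end{proof}

\subsection{Discussion regarding the regularization parameter $\alpha$}
Consider the test configuration of \cite{BSSZ}, with $K=Q=(\frac14,\frac34)^d$
and $T=\frac14$. Table~\ref{t:summary} lists the exact orders of the image
constant and of the optimal worst case error from Lemma~\ref{le:meaning}. The
upper bound in the first item of that lemma holds on all of $Y$. It therefore
applies to the iteration error in every conforming discretization, and for the
last line of the table robust convergence of the preconditioned iteration
implies robust convergence of the image in $L^2(K)$.

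\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Detector & $\Theta(\alpha)$ & error at noise level $\delta$\\ \hline\hline
$\partial Q$, $d=2,3$ & $\alpha^{-1/2}$ & $1$\\ \hline
best rational flat detectors, $d=2$ & $\log(1/\alpha)$ & $\delta\log(1/\delta)$\\ \hline
best flat detectors, $d=3$ & $1$ & $\delta$\\ \hline
\end{tabular}
\caption{Orders as $\alpha,\delta\to0$, without a support constraint on the source.}
\label{t:summary}
\end{table}

In \cite{BSSZ} the detector lies on the boundary of a Lipschitz set compactly
contained in $\Omega$. Theorem~\ref{th:lower} covers flat detectors of that
kind, subject to its hypothesis on $G$ when $d=3$. The detectors which attain
the upper bounds are more general, since they branch or touch the walls. We do
not know whether the exponent in \eqref{eq:low1} is optimal for irrational
slopes. For flat detectors in space which are not folded, we have shown only
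that density of $G$ is necessary. Finally, Lemma~\ref{le:gap} rests on a
compactness argument, so the time $T_0$ in Theorem~\ref{th:space} is not
explicit.

\end{document}
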